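\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\de{{\rm d}}
\def\eps{{\varepsilon}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\bg{{\boldsymbol g}}
\def\bB{{\boldsymbol B}}
\def\bbm{{\boldsymbol m}}
\def\bff{{\boldsymbol f}}
\def\cV{{\mathcal V}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\pa{{\rm pa}}
\def\rt{{\rm r}}
\def\NN{{\rm NN}}
\def\ReLU{{\rm ReLU}}
\def\nrm{{\rm normalize}}
\def\softmax{{\rm softmax}}
\def\osc{{\rm osc}}
\def\KL{{\sf KL}}
\def\Bh{{\sf B}}
\def\Fi{{\sf F}}
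\def\Dist{{\sf D}}
\def\mone{{\|\underline m\|_1}}

\title{Optimal Rates for Denoising with U-Nets\\ in Generative Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
U-Nets can emulate belief propagation in generative hierarchical models. Mei (2024) used this to show that they learn the Bayes denoiser of a $d$-pixel model, to squared error $\eps^2$ per pixel, from ${\rm poly}(d)/\eps^6$ samples. The correct rate was left open.

We keep the assumptions, the architecture and the error metric, and train a U-Net with tied weights on the usual diffusion loss. For fixed alphabet size, branching number and potential bound, its squared error from $n$ samples is $\tilde O(1/(n\sqrt d))$ at any fixed noise level. The error therefore \emph{decreases} with the dimension, and a single training image suffices as $d\to\infty$. The exponents cannot be improved in general: for every $\gamma>0$ there are fixed model parameters for which every estimator has worst-case error at least $1/(nd^{1/2+\gamma})$. The error integrated over noise levels has the faster optimal rate $1/(nd)$, up to logarithms. The upper bound rests on a comparison of the Fisher and Kullback--Leibler divergences of Gaussian mixtures that loses only a factor $\sqrt d$. The lower bound stacks random codes, each tuned to its decoding threshold.
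\end{abstract}

\section{Introduction}

The U-Net \cite{RFB15} is the standard denoiser in diffusion models for images. Mei \cite{Mei24} explained its design through generative hierarchical models (GHMs), in which the $d$ pixels are the leaves of a tree of hidden variables. In a GHM the Bayes denoiser is computed by two sweeps of belief propagation, and these match the encoder and the decoder of a U-Net. The main result of that paper, \cite[Theorem 4]{Mei24}, gives squared error $\eps^2$ per pixel from
\begin{equation}\label{eq:old}
n=\tilde O\big(LS^{10}K^4\mone\cdot d^2\,18^{2L}/\eps^6\big)
\end{equation}
samples. Here $L$ is the height of the tree, $S$ is the alphabet size, $K$ bounds the potentials, and $\mone$ is the sum of the branching numbers. Improving this rate was posed there as an open question. Oko, Lin, Cai and Mei \cite{OLCM25} later studied transformers in a two-tree version of the model. Their denoising bound is polynomial in $S$, $L$ and the branching numbers and decays as $n^{-1/2}$. For fixed model parameters, it thus asks for ${\rm polylog}(d)/\eps^4$ samples.

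Both bounds count an image as one observation. Yet a GHM reuses the same potentials throughout a layer, so a large image should be worth many observations. This paper determines how many:
\begin{center}
\emph{For denoising a GHM at a fixed noise level,\\ an image with $d$ pixels is worth about $\sqrt d$ observations in the worst case.}
\end{center}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:denoising}, gives a U-Net with error $\tilde O(1/(n\sqrt d))$ for all $n\ge1$ when the model parameters are fixed. Theorem~\ref{thm:lower} shows that no estimator achieves better exponents over all GHMs. For general parameters, Theorem~\ref{thm:main} also replaces \eqref{eq:old} by $\tilde O(S^4\mone/\eps^2)$.

Our network has the architecture of \cite{Mei24}, but it is trained differently in two ways. Its weights are tied, leaving $S^2\mone$ free parameters, and its square loss is integrated over noise levels, as in diffusion training. Tying alone already gives the rate $1/n$ (Proposition~\ref{prop:single}). We use the integrated loss to obtain the decay in $d$. Section~\ref{sec:warmup} introduces the estimator and, as a warm-up, bounds its integrated error by $\tilde O(1/(nd))$.

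\section{The generative hierarchical model}

We follow the notation of \cite{Mei24}. A tree with root $\rt$ has layers $\cV^{(0)}=\{\rt\},\cV^{(1)},\dots,\cV^{(L)}$. Every node of layer $\ell-1$ has $m^{(\ell)}$ ordered children. We write $\pa(v)$ for the parent of $v$, $\cC(v)$ for its children, and $\iota(v)$ for its rank among its siblings. Put $d^{(\ell)}=|\cV^{(\ell)}|$, $d=d^{(L)}$ and $\mone=\sum_\ell m^{(\ell)}$. The tree has at most $Ld$ edges. Each node carries a state $x_v\in[S]$, where $S\ge2$, and the image $\bx\in[S]^d$ consists of the states of the leaves. We make the same two assumptions as \cite{Mei24}.

\begin{assumption}[Factorization]\label{ass:fact}
The states have law $\mu_\star=\mu_{\psi_\star}$, where, for a family $\psi=(\psi^{(\ell)}_\iota)$ of $S\times S$ matrices,
\begin{equation}\tag{GHM}
\mu_\psi\big((x_v)_v\big)\propto\prod_{\ell=1}^L\prod_{v\in\cV^{(\ell)}}\psi^{(\ell)}_{\iota(v)}(x_{\pa(v)},x_v).
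\end{equation}
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bdd}
The family $\psi_\star$ belongs to $\Psi_K=[1/K,K]^{S^2\mone}$.
\end{assumption}

We also write $\mu_\psi(\bx)$ for the marginal law of the image. The potentials need not be identifiable from this marginal.

\paragraph{The denoising task.} At signal-to-noise ratio $t>0$, the noisy image is $\bz_t=t\bx+\sqrt t\,\bg$, with $\bg\sim\cN(0,{\bf I}_d)$ independent of $\bx$. Let $\bbm_{\psi,t}(\bz)=\E_{\mu_\psi}[\bx\mid\bz_t=\bz]$, and let $\bbm_{\star,t}=\bbm_{\psi_\star,t}$ be the Bayes denoiser. The error of a function $\bbm:\R^d\to\R^d$ is
\[
\Dist_t^2(\bbm)=d^{-1}\,\E_{\mu_\star}\|\bbm(\bz_t)-\bbm_{\star,t}(\bz_t)\|_2^2 .
\]
The task and the metric of \cite[Theorem 4]{Mei24} are the case $t=1$.

\paragraph{Notation.} The letters $C,c$ denote positive universal constants, and $\tilde O$ hides logarithmic factors. For a sample size $n$ and a failure probability $\eta\in(0,1)$, set
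\begin{equation}\label{eq:notation}
\Lambda=\log(8nLdK),\qquad \rho=\frac{S^2\mone\Lambda+\log(1/\eta)}{n},\qquad \Gamma=\mone\log(2K)\,(\Lambda+K^4\rho).
\end{equation}
By \emph{fixed model parameters} we mean that $S$, $K$ and $m^{(\ell)}=m\ge2$ are constants while $d=m^L$ grows. In that case $n\rho$ and $\Gamma$ are polylogarithmic in $nd/\eta$. Besides the Kullback--Leibler divergence $\KL$, we use the Bhattacharyya and Fisher divergences
\[
\Bh(p,q)=-\log\int\sqrt{pq},\qquad \Fi(p\|q)=\int p\,\|\nabla\log(p/q)\|_2^2 .
\]

\section{The warm-up problem: Error integrated over noise levels}\label{sec:warmup}

\paragraph{The U-Net architecture.} On input $\bz$ at level $t$, each leaf is given the vector ${\sf h}_v=(sz_v-ts^2/2)_{s\in[S]}$. The network then computes
\begin{equation}\tag{UNet}\label{eq:unet}
\begin{aligned}
{\sf q}_v&=\NN^{(\ell)}_{\downarrow,\iota(v)}(\nrm({\sf h}_v)), && v\in\cV^{(\ell)},\ \ell\ge1,\\
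{\sf h}_v&=\textstyle\sum_{v'\in\cC(v)}{\sf q}_{v'}, && v\notin\cV^{(L)},\\
{\sf b}_v&=\NN^{(\ell)}_{\uparrow,\iota(v)}(\nrm({\sf b}_{\pa(v)}-{\sf q}_v))+{\sf h}_v,\qquad && v\in\cV^{(\ell)},\ \ell\ge1,\\
\bbm_{\NN,t}(\bz)_v&=\textstyle\sum_{s}s\cdot\softmax({\sf b}_v)_s, && v\in\cV^{(L)}.
\end{aligned}
\end{equation}
Here ${\sf b}_\rt={\sf h}_\rt$, the map $\nrm$ subtracts the largest entry, and each block has the form $h\mapsto W_1\ReLU(W_2\ReLU(W_3[h;1]))$. At $t=1$ this is the network of \cite{Mei24}: the leaf inputs differ only by additive constants, which do not affect the output.

We tie the weights as in the approximation argument of \cite{Mei24}. Fix an integer
\begin{equation}\label{eq:M}
M\ge200\,LS^4K^3d^2n .
\end{equation}
Let $\exp_M$ be the piecewise linear interpolant of $\exp$ at the points $\log(j/M)$, $j\in[M]$. Let $\log_M$ be the piecewise linear interpolant of $\log$ at $M$ points in geometric progression from $1/K$ to $SK$. Both are extended by constants and act entrywise. For $\psi\in\Psi_K$, let $\bbm^\psi_{\NN,t}$ be the U-Net with blocks
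\begin{equation}\label{eq:blocks}
\NN^{(\ell)}_{\downarrow,\iota}(h)=\log_M\big(\psi^{(\ell)}_\iota\exp_M(h)\big),\qquad
\NN^{(\ell)}_{\uparrow,\iota}(h)=\log_M\big((\psi^{(\ell)}_\iota)^{\sf T}\exp_M(h)\big).
\end{equation}

\begin{remark}[Size of the network]
Each interpolant is a constant plus a combination of $M$ ReLUs. So \eqref{eq:blocks} has the required form, with width $SM+1$ and weight norms polynomial in $S,K,M$. The matrices $W_1,W_3$ are fixed, and $W_2$ is affine in $\psi$. No weight depends on $t$.
\end{remark}

\paragraph{The ERM estimator.} Given i.i.d.\ images $\bx_1,\dots,\bx_n\sim\mu_\star$, let
\begin{equation}\label{eq:erm}\tag{ERM}
\widehat\psi\in\arg\min_{\psi\in\Psi_K}\Big\{\widehat{\sf R}(\psi)=\frac1{nd}\sum_{i=1}^n\int_0^\infty\E_\bg\big\|\bx_i-\bbm^\psi_{\NN,t}(t\bx_i+\sqrt t\,\bg)\big\|_2^2\,\de t\Big\},
\end{equation}
and put $\widehat\bbm_t=\bbm^{\widehat\psi}_{\NN,t}$. The training noise is synthetic, so averaging over it uses no additional data.

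\paragraph{Sample complexity bound.} For fixed model parameters, the next bound is $\tilde O(1/(nd))$.

\begin{theorem}[Integrated error]\label{thm:int}
Under Assumptions~\ref{ass:fact} and \ref{ass:bdd}, with probability at least $1-\eta$,
\[
\int_0^\infty\Dist_t^2(\widehat\bbm_t)\,\de t\le C\,\Gamma\rho/d .
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\subsection{Proof strategy: The diffusion loss is a likelihood}

The tied U-Net is close to the exact denoiser of $\mu_\psi$, and the integrated loss of an exact denoiser is a log-likelihood. The second fact is known \cite{GSV05,Ver10,KBV23}.

\begin{lemma}[Approximation]\label{lem:approx}
For all $\psi\in\Psi_K$, $t>0$ and $\bx\in[S]^d$,
\[
\sup_\bz\|(\bbm^\psi_{\NN,t}-\bbm_{\psi,t})(\bz)\|_\infty\le\frac Sn,\qquad
\E_\bg\|(\bbm^\psi_{\NN,t}-\bbm_{\psi,t})(t\bx+\sqrt t\,\bg)\|_1\le\frac{e^{-t/8}}{16Sn}.
\]
\end{lemma}

\begin{lemma}[Likelihood identity]\label{lem:identity}
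For all $\psi\in\Psi_K$ and $\bx\in[S]^d$,
\[
\int_0^\infty\E_\bg\|\bx-\bbm_{\psi,t}(t\bx+\sqrt t\,\bg)\|_2^2\,\de t=-2\log\mu_\psi(\bx).
\]
\end{lemma}

Thus $\widehat\psi$ nearly maximizes the likelihood, and a classical argument \cite{BC91,Zha06} gives the following.

\begin{proposition}[Learning the law of the image]\label{prop:mle}
With probability at least $1-\eta$, the image marginals satisfy $\Bh(\mu_\star,\mu_{\widehat\psi})\le2\rho$.
\end{proposition}

The integrated error, however, is governed by $\KL$. The usual passage from $\Bh$ to $\KL$ pays the supremum of the log-likelihood ratio, which can be of order $d$ and would cancel the whole gain. We use the tree to show that this ratio is small with high probability.

\begin{proposition}[Tail of the log-likelihood ratio]\label{prop:tail}
Let $\psi,\psi'\in\Psi_K$. Let $p,q$ be the densities under $\mu_\psi,\mu_{\psi'}$ of $\bx$, or of $\sqrt t\,\bx+\bg$ for some $t>0$. With $\tau=\log(4K^4)$, for every $y\ge0$,
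\[
\P_p\Big(\log(p/q)>\tau+3\tau\mone\big(8K^4\,\Bh(p,q)+y\big)\Big)\le e^{-y}.
\]
\end{proposition}

The ratio can be large only if many subtrees individually favor $p$. If the expected number of such subtrees were large, counting them would distinguish $p$ from $q$. The proof is in Appendix~\ref{app:tail}.

\section{Denoising at a fixed noise level in GHMs}\label{sec:denoising}

An integrated bound gives no control at a prescribed level such as $t=1$. We now treat that problem, with the same estimator.

\paragraph{Sample complexity bound.} The following is our main result.

\begin{theorem}[Denoising with U-Nets]\label{thm:main}
Let Assumptions~\ref{ass:fact} and \ref{ass:bdd} hold, let $n\ge1$, and let $\Lambda,\rho,\Gamma$ be as in \eqref{eq:notation}. With probability at least $1-\eta$, simultaneously for all $t>0$, the estimator \eqref{eq:erm} satisfies
\[
\Dist_t^2(\widehat\bbm_t)\le C\cdot\frac{S^2\mone\Lambda+\log(1/\eta)}{n}\cdot\min\Big\{\frac{\Lambda^2\Gamma^2}{t\sqrt d},\ \ S^2+\frac{\Lambda^3}{t\sqrt d}\Big\}.
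\]
In particular, for fixed model parameters, $\Dist_1^2(\widehat\bbm_1)\le{\rm polylog}(nd/\eta)/(n\sqrt d)$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\begin{remark}
For $\eps\le1$, Theorem~\ref{thm:main} gives $\Dist_1^2\le\eps^2$ with
\[
n=\tilde O\Big(\min\Big\{S^2K^4\mone+\frac{S^2\|\underline m\|_1^3}{\sqrt d\,\eps^2},\ \ \frac{S^4\mone}{\eps^2}\Big\}\Big).
\]
The second expression has only logarithmic dependence on $K$. In the example of \cite{Mei24}, with $S=2$ and constant $K$ and $m\ge3$, the sample size falls from $\tilde O(d^{2+2\log_m18}/\eps^6)$ to $\lceil\tilde O(d^{-1/2}/\eps^2)\rceil$.
\end{remark}

If one keeps the single-level loss of \cite{Mei24} and only ties the weights, a standard argument already gives the sample size $\tilde O(S^4\mone/\eps^2)$.

\begin{proposition}[Training at one noise level]\label{prop:single}
Let $\bz_i=\bx_i+\bg_i$ with independent noises, and let $\widetilde\psi$ minimize $\sum_i\|\bx_i-\bbm^\psi_{\NN,1}(\bz_i)\|_2^2$ over $\Psi_K$. With probability at least $1-\eta$, we have $\Dist_1^2(\bbm^{\widetilde\psi}_{\NN,1})\le CS^2\rho$.
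\end{proposition}

\paragraph{Minimax lower bound.} In view of Theorem~\ref{thm:int}, one might hope for the rate $1/(nd)$ at each level. This is impossible.

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
There are universal constants $c\in(0,1)$ and $m_0$ with the following property. Let $m^{(\ell)}=m\ge m_0$, $S=2^m$, $K=2$ and $L,n\ge1$. Let $(\widetilde\bbm_t)_{t>0}$ be any estimator based on $n$ samples, which may include the hidden states and noisy images. Then each of the inequalities
\[
\Dist_1^2(\widetilde\bbm_1)\ge\frac{c^L}{n\sqrt d},\qquad\qquad\int_0^\infty\Dist_t^2(\widetilde\bbm_t)\,\de t\ge\frac{c}{nd}
\]
holds with probability at least $3/8$ for some $\psi_\star\in\Psi_K$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\begin{remark}
We have $c^L=d^{-\gamma}$ with $\gamma=\log(1/c)/\log m$, and $\gamma$ is arbitrarily small for a large constant $m$. So $1/2$ is the largest $\beta$ for which the rate $\tilde O(1/(nd^\beta))$ is achievable for all fixed model parameters. For particular parameters, such as $S=2$, a larger exponent may be achievable.
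\end{remark}

\paragraph{Connection to diffusion models.} The process $\de\bz_t=\bbm_{\star,t}(\bz_t)\de t+\de\bB_t$, started at $0$, has the law of $t\bx+\bB_t$, so $\bz_T/T$ converges to a sample of $\mu_\star$. A diffusion model replaces the drift by $\widehat\bbm_t$. Both drifts are bounded. By Girsanov's theorem and Theorem~\ref{thm:int}, the divergence of the true path law from the learned one on $[0,T]$ is $\frac d2\int_0^T\Dist_t^2(\widehat\bbm_t)\de t\le C\Gamma\rho$. For fixed model parameters this is $\tilde O(1/n)$ for the whole image, uniformly in $T$.

\subsection{Proof strategy: Transitions have width $1/\sqrt d$}

\paragraph{From entropy to its derivative.} The denoising error at one level is a Fisher divergence, which is proportional to the derivative of $\KL$ in the noise variance. In dimension $d$, two variances whose ratio is $1+o(1/\sqrt d)$ cannot be told apart from one observation. This suggests that $\KL$ cannot vary on a shorter scale. We show that on that scale it is close to a polynomial of logarithmic degree, and then apply Markov's inequality for polynomials. The result does not use the tree.

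\begin{proposition}[Fisher divergence versus entropy]\label{prop:heat}
Let $\mu,\nu$ be finitely supported probability measures on $\R^d$ with $e^{-A}\nu\le\mu\le e^A\nu$, where $A\ge1$. Let $p,q$ be the densities of their convolutions with $\cN(0,{\bf I}_d)$. Suppose that $0<\delta\le1/e$, $u\ge\log(1/\delta)$ and $\P_p(\log(p/q)>u)\le\delta$. Then
\[
\Fi(p\|q)\le C\,(\sqrt{du}+u)\,\log^2(1/\delta)\,\big(\KL(p\|q)+A\sqrt\delta\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:heat}. For fixed model parameters, Proposition~\ref{prop:tail} supplies a polylogarithmic $u$.

\paragraph{Models that are critical at every layer.} For the lower bound we perturb the law of the root. An image contains only one draw of the root, so a perturbation of order $n^{-1/2}$ cannot be reliably detected. It changes the denoiser in proportion to the gradient of the posterior of the root. To make this gradient large, we let the state of each node select a random codeword of length $m$, which is sent to its children at a noise level tuned to the decoding threshold. Every layer then multiplies the mean squared gradient by $c\sqrt m$.

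Call a GHM \emph{balanced} if all entries of its potentials lie in $[2/3,4/3]$ and all row sums equal $S$. Its root is then uniform, and its transition matrices are $\psi^{(\ell)}_\iota/S$. For $S$ divisible by $8$, let $\sigma:[S]\to\{\pm1\}$ alternate in sign on consecutive blocks of four symbols.

\begin{proposition}[A sensitive root]\label{prop:critical}
There are universal constants $c_0>0$ and $m_0$ such that, for $m\ge m_0$, $S=2^m$ and every $L\ge0$, some balanced GHM on the $m$-ary tree of height $L$ has the following property. With $\bz=\bx+\bg$ and $f(\bz)=\E[\sigma(x_\rt)\mid\bz]$,
\[
\E f(\bz)^2\ge1/8,\qquad \E\|\nabla f(\bz)\|_2^2\ge(c_0\sqrt m)^L/100 .
\]
\end{proposition}
The proof is in Appendix~\ref{app:critical}.

\section{Further related work}

\paragraph{Generative hierarchical models.} The closest works are \cite{Mei24,OLCM25}, discussed in the introduction. Both follow \cite{MW23} in viewing a network as an unrolled inference algorithm. Learning by gradient methods in the random hierarchy model is studied in \cite{CPT24,FSCW25,RDKL26}. Those papers concern specific algorithms, whereas our bounds are statistical. Weibel \cite{Wei24} studies the asymptotics of maximum likelihood from a single hidden Markov tree. In the random hierarchy model, Sclocchi et al.\ \cite{SFW24,SFLW24} used mean-field theory and experiments to identify a critical noise level at which correlations become long-ranged. Theorem~\ref{thm:lower} shows rigorously that criticality has a statistical cost, and Theorem~\ref{thm:main} bounds that cost.

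\paragraph{Diffusion training and likelihood.} The relation between the diffusion loss and the likelihood is developed in \cite{SDME21,KBV23}. Chewi et al.\ \cite{CKMM25} use it to connect diffusion training with maximum likelihood in parametric families, and Proposition~\ref{prop:mle} is a finite-sample instance of that connection. Kumar and Deb \cite{KD26} obtain time-integrated $1/n$ rates for discrete diffusions on Markov random fields, also with tied weights.

\paragraph{Regret inequalities for Gaussian mixtures.} Bounding the Fisher divergence by the Hellinger distance is a central step in empirical Bayes theory, going back to Jiang and Zhang \cite{JZ09}. Chen and Wu \cite{CWu26} prove sharp bounds of this type by polynomial approximation. The multivariate inequality of Saha and Guntuboyina \cite{SG20} loses at least a factor $d$, which would leave no decay in $d$ here. Proposition~\ref{prop:heat} approximates in the noise variance, a scalar, and loses only $\sqrt d$.

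\paragraph{Thresholds of random codes.} The threshold estimates in Appendix~\ref{app:critical} are the classical random coding and soft covering arguments \cite{HV93,PPV10}. The narrow critical window of a random codebook has been used for query lower bounds in diffusion sampling \cite{XP26,CWa26}. Our recursion, with a large code adapted to the channel at each layer, is inspired by the large-kernel polar codes of Guruswami, Riazanov and Ye \cite{GRY22}.

\section{Conclusions and Discussions}

A U-Net with tied weights, trained on the diffusion loss, learns the denoiser of a GHM at rate $\tilde O(1/(n\sqrt d))$ at a fixed noise level and at rate $\tilde O(1/(nd))$ after integration over levels. The exponents in both rates are optimal in the worst case over fixed model parameters.

Several questions remain. We do not know whether the untied, single-level estimator of \cite{Mei24} attains these rates. We do not claim that the powers of $S$, $K$ and $\mone$ are optimal. Our lower bound needs very large constants $m$ and $S$, and the best exponent of $d$ for a given triple $(m,S,K)$ is open. Finally, like \cite{Mei24}, we analyze a global minimizer of the empirical risk and do not address how to compute it.

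\appendix

\section{Technical preliminaries}

We use four standard facts.
\begin{itemize}
\item Neither $\Bh$ nor $\KL$ increases when both laws pass through the same channel.
\item $\int(\sqrt p-\sqrt q)^2=2(1-e^{-\Bh(p,q)})\le2\Bh(p,q)$.
\item (Tweedie's formula.) If $p$ is the density of $\bz=\bx+\bg$, then $\nabla\log p(\bz)=\E[\bx\mid\bz]-\bz$.
\item (Markov's inequality for polynomials.) A real polynomial $P$ of degree at most $J$ satisfies $\max_I|P'|\le(2J^2/|I|)\max_I|P|$ on any compact interval $I$.
\end{itemize}

\begin{lemma}\label{lem:KL}
If $\log(p/q)\le A$, $u\ge1$ and $\P_p(\log(p/q)>u)\le\delta$, then $\KL(p\|q)\le10u\,\Bh(p,q)+A\delta$.
\end{lemma}

\begin{proof}
Write $s=\sqrt{p/q}$, so that $\KL=\int q\,(2s^2\log s-s^2+1)$. For $s\le2$, the inequality $\log s\le s-1$ bounds the bracket by $(2s+1)(s-1)^2\le5(s-1)^2$. For $s>2$, the bracket is at most $2s^2\log s\le4(s-1)^2\log s^2$. The region $\log(p/q)\le u$ therefore contributes at most $5u\int(\sqrt p-\sqrt q)^2$. On its complement the integrand is at most $Ap$.
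\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $\bz_t=t\bx+\bB_t$ for a Brownian motion $\bB$. The posterior mass of $\bx$ is
\[
\pi_t=\mu_\psi(\bx)e^{\langle\bx,\bz_t\rangle-t\|\bx\|_2^2/2}\Big/\sum_\by\mu_\psi(\by)e^{\langle\by,\bz_t\rangle-t\|\by\|_2^2/2}.
\]
With $\bbm=\bbm_{\psi,t}(\bz_t)$, It\^o's formula gives $\de\log\pi_t=\frac12\|\bx-\bbm\|_2^2\de t+\langle\bx-\bbm,\de\bB_t\rangle$. The stochastic integral has a bounded integrand, hence mean zero, and $\pi_0=\mu_\psi(\bx)$. Finally, $\log(1+\sum a_j)\le\sum\sqrt{a_j}$ for $a_j\ge0$, so
\[
0\le-\E\log\pi_T\le\sum_{\by\ne\bx}\sqrt{\mu_\psi(\by)/\mu_\psi(\bx)}\;e^{-T\|\bx-\by\|_2^2/8}\longrightarrow0\qquad(T\to\infty).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:mle}}\label{app:mle}

\begin{proof}[Proof of Proposition~\ref{prop:mle}]
All denoisers take values in $[1,S]^d$, where the square loss is $2S$-Lipschitz for $\|\cdot\|_1$. Lemmas~\ref{lem:approx} and \ref{lem:identity} thus give $|nd\,\widehat{\sf R}(\psi)+2\sum_i\log\mu_\psi(\bx_i)|\le1$ for all $\psi\in\Psi_K$. Hence
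\begin{equation}\label{eq:nearmle}
\textstyle\sum_i\log\big(\mu_\star(\bx_i)/\mu_{\widehat\psi}(\bx_i)\big)\le1 .
\end{equation}
Let $\Psi'\subset\Psi_K$ be the grid on which the logarithms of the entries have spacing $1/(2nLd)$, starting from $-\log K$. It has at most $(1+4nLd\log K)^{S^2\mone}$ points, so $\log(|\Psi'|/\eta)\le n\rho$. There are at most $Ld$ edges. Accounting for the normalizing constant, every $\psi\in\Psi_K$ therefore has a neighbor $\psi'\in\Psi'$ with
\begin{equation}\label{eq:grid}
\max_\bx|\log\mu_\psi(\bx)-\log\mu_{\psi'}(\bx)|\le1/n .
\end{equation}
For fixed $\psi'$, the product $\prod_i\sqrt{\mu_{\psi'}(\bx_i)/\mu_\star(\bx_i)}$ has mean $e^{-n\Bh(\mu_\star,\mu_{\psi'})}$. By Markov's inequality and a union bound, with probability at least $1-\eta$,
\[
\textstyle n\Bh(\mu_\star,\mu_{\psi'})\le\frac12\sum_i\log\big(\mu_\star(\bx_i)/\mu_{\psi'}(\bx_i)\big)+n\rho\qquad\text{for all }\psi'\in\Psi'.
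\]
Apply this to the neighbor of $\widehat\psi$. By \eqref{eq:nearmle} and \eqref{eq:grid}, we get $n\Bh(\mu_\star,\mu_{\widehat\psi})\le n\rho+3/2\le2n\rho$.
\end{proof}

\subsection{Proof of the approximation lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
With $\exp$ and $\log$ in place of their interpolants, \eqref{eq:unet} is belief propagation in logarithmic form. At a leaf $v$, $\softmax({\sf b}_v)$ is then the exact posterior $\pi_v$ of $x_v$ under $\mu_\psi$. This is \cite[Lemma 2 and Proposition 5]{Mei24}; changing $t$ only changes the leaf potentials.

\emph{One block.} Let $\max_sh_s=0$ and let $\Theta$ have entries in $[1/K,K]$. On $(-\infty,0]$ we have $|\exp_M-\exp|\le1/M$ and $0\le\exp_M\le\exp_M(0)=1$. So the entries of $\Theta\exp(h)$ and $\Theta\exp_M(h)$ lie in $[1/K,SK]$ and differ by at most $SK/M$. On that interval, $\log$ is $K$-Lipschitz and $|\log_M-\log|\le\log(SK^2)/(M-1)$. Each block is therefore within $3SK^2/M$ of the exact one in $\|\cdot\|_\infty$.

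\emph{Propagation.} Let $\osc(h)=\max_sh_s-\min_sh_s$, a seminorm that ignores $\nrm$. The map $h\mapsto\log(\Theta e^h)$ is monotone and commutes with adding constants, so it is $1$-Lipschitz for $\osc$. Put ${\sf a}_v={\sf b}_v-{\sf h}_v$, so that ${\sf a}_\rt=0$. In both the exact and the approximate network,
\[
\textstyle{\sf b}_{\pa(v)}-{\sf q}_v={\sf a}_{\pa(v)}+\sum_{v'\in\cC(\pa(v))\setminus\{v\}}{\sf q}_{v'} .
\]
Thus ${\sf q}_v$ and ${\sf a}_v$ are messages on directed edges. The $\osc$-error of each is at most $6SK^2/M$ plus the errors of the messages feeding it. The computation of ${\sf a}_v$ at a leaf uses every edge once, so ${\sf b}_v$ has $\osc$-error at most $\zeta=6LdSK^2/M\le1$. The approximate posterior is then within a factor $e^{\pm\zeta}$ of $\pi_v$. Centering both means at an arbitrary symbol $x_v$ gives
\[
|(\bbm^\psi_{\NN,t}-\bbm_{\psi,t})(\bz)_v|\le2S\zeta\,(1-\pi_v(x_v)).
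\]
With \eqref{eq:M}, this proves the first claim.

\emph{Decay in $t$.} The exact message satisfies $\osc({\sf a}_v)\le2\log K$. For $z_v=tx_v+\sqrt t\,g_v$ and $s\ne x_v$, it follows that
\[
\E\,\pi_v(s)\le\E\sqrt{\pi_v(s)/\pi_v(x_v)}\le K\,\E\,e^{(s-x_v)\sqrt t\,g_v/2-t(s-x_v)^2/4}\le Ke^{-t/8}.
\]
The expected $\ell_1$ error is thus at most $2dS^2K\zeta e^{-t/8}$, and \eqref{eq:M} gives the second claim.
\end{proof}

The same estimates bound the integrand in \eqref{eq:erm} by a multiple of $e^{-t/8}$, uniformly in $\psi$. So $\widehat{\sf R}$ is continuous on $\Psi_K$, and a minimizer exists.

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
For $v\in\cV^{(\ell)}$, let $\bz_{[v]}$ be the observations at the leaves of the subtree rooted at $v$. Keeping only the potentials inside this subtree defines a GHM on it. Let $p_\ell,q_\ell$ be the densities of $\bz_{[v]}$ in the two GHMs obtained in this way from $\psi,\psi'$, and put $Y_v=\log(p_\ell/q_\ell)(\bz_{[v]})$. Then $Y_\rt=\log(p/q)$. At a leaf $Y_v=0$, since both one-node models are uniform.

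Condition, under $\mu_\psi$, on the states in layer $\ell-1$. The subtrees rooted in layer $\ell$ become independent. Each follows its own GHM, reweighted by a single factor in $[1/K,K]$. Therefore
\begin{equation}\label{eq:mix}
\text{the }\bz_{[v]},\ v\in\cV^{(\ell)},\text{ are conditionally independent, with densities in }[K^{-2}p_\ell,\,K^2p_\ell].
\end{equation}
The same holds for $\psi'$ and $q_\ell$.

\medskip\noindent{\bf Step 1. Reduction to counting.} Apply \eqref{eq:mix} to the children of $v\in\cV^{(\ell)}$, $\ell<L$, inside the subtree model at $v$. It shows that $p_\ell(\bz_{[v]})$ is within a factor $K^{2|\cC(v)|}$ of $\prod_{v'\in\cC(v)}p_{\ell+1}(\bz_{[v']})$, and likewise for $q_\ell$. As $4\log K\le\tau$,
\begin{equation}\label{eq:additive}
\textstyle Y_v\le\sum_{v'\in\cC(v)}(Y_{v'}+\tau).
\end{equation}
Call $v$ \emph{heavy} if $Y_v>\tau$. We claim that $Y_v\le\tau+2\tau\sum_w|\cC(w)|$, where $w$ ranges over the heavy nodes in the subtree of $v$. This is immediate if $v$ is not heavy, which includes all leaves. For a heavy $v$ it follows from \eqref{eq:additive} by induction. With $N_\ell$ the number of heavy nodes in layer $\ell$, we obtain
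\begin{equation}\label{eq:count}
Y_\rt\le\tau+2\tau\mone\bar N,\qquad\bar N=\sum_{\ell=0}^{L-1}\frac{m^{(\ell+1)}}{\mone}N_\ell .
\end{equation}

\medskip\noindent{\bf Step 2. Heavy nodes are rare.} Let $\alpha_\ell$ be the $p_\ell$-probability of $\{p_\ell>e^\tau q_\ell\}$, and put $\beta_\ell=d^{(\ell)}\alpha_\ell$. The $q_\ell$-probability of that event is at most $\alpha_\ell/(4K^4)$. By \eqref{eq:mix}, or directly when $\ell=0$,
\[
\E_p2^{-N_\ell}\le e^{-\beta_\ell/(2K^2)},\qquad \E_q2^{N_\ell}\le e^{\beta_\ell/(4K^2)},\qquad \E_p2^{N_\ell}\le e^{K^2\beta_\ell}.
\]
Cauchy--Schwarz gives $e^{-2\Bh(p,q)}\le\E_p2^{-N_\ell}\cdot\E_q2^{N_\ell}\le e^{-\beta_\ell/(4K^2)}$, so $\beta_\ell\le8K^2\Bh(p,q)$. By convexity,
\[
\E_p2^{\bar N}\le\max_\ell\E_p2^{N_\ell}\le e^{8K^4\Bh(p,q)}.
\]
Markov's inequality, \eqref{eq:count} and $2/\log2<3$ complete the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:heat}}\label{app:heat}

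\begin{proof}[Proof of Proposition~\ref{prop:heat}]
Write $\bz=\bx+\bg$, $\chi=\|\bg\|_2^2-d$ and $Y=\log(p/q)$. Note that $|Y|\le A$ and $u\ge1$. Let $\E_\mu[\,\cdot\mid\bz]$ and $\E_\nu[\,\cdot\mid\bz]$ denote posterior expectations under the two priors. Set
\[
\lambda=\tfrac14\min\{1,\sqrt{u/d}\},\qquad\kappa=\lambda/(8u).
\]
Then $1/\kappa=32\max\{u,\sqrt{du}\}$ and $d\kappa^2\le2^{-10}$.

\medskip\noindent{\bf Step 1. A good set.} Since $\lambda\le1/4$, the chi-square moment generating function satisfies $\E e^{\pm\lambda\chi}\le e^{2d\lambda^2}$. Hence $\E e^{\lambda|\chi|}\le2e^{u/8}\le e^u$. Define $T_\mu(\bz)=\E_\mu[e^{\lambda|\chi|}\mid\bz]$, define $T_\nu$ in the same way, and let $\cG=\{\bz:\max(T_\mu,T_\nu)\le e^{3u}\}$. Both $\E_pT_\mu$ and $\E_qT_\nu$ are at most $e^u$, so
\begin{equation}\label{eq:bad}
\P_p(\cG^c)\le\P_p(T_\mu>e^{3u})+e^u\,\P_q(T_\nu>e^{3u})+\P_p(Y>u)\le3\delta .
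\end{equation}

\medskip\noindent{\bf Step 2. Complex noise variance.} For complex $w$ with $|w|\le\kappa$, let
\[
R_w=\exp\Big\{\frac{w\chi}2+\frac d2\big(w+\log(1-w)\big)\Big\},\qquad p_w=p\cdot\E_\mu[R_w\mid\bz],\qquad q_w=q\cdot\E_\nu[R_w\mid\bz].
\]
For real $w$, these are the densities of $\mu$ and $\nu$ convolved with $\cN(0,(1-w)^{-1}{\bf I}_d)$. As $|w+\log(1-w)|\le|w|^2$, the exponent of $R_w$ has modulus at most $(\kappa|\chi|+d\kappa^2)/2$. On $\cG$, Jensen's inequality gives
\[
|p_w/p-1|\le e^{d\kappa^2/2}\,T_\mu^{1/(16u)}-1\le e^{1/4}-1<1/2,
\]
and the same bound holds for $q_w/q$. Using principal logarithms, the function
\[
G(w)=\int_\cG p_w\big[Y+\log(p_w/p)-\log(q_w/q)\big]
\]
is therefore holomorphic for $|w|<\kappa$, with $|G|\le\frac32(A+2)\le5A$.

\medskip\noindent{\bf Step 3. The derivative of $G$.} Let $w\in[0,\kappa/2]$. Data processing gives $0\le\KL(p_w\|q_w)\le\KL(p\|q)$, and also $|\log(p_w/q_w)|\le A$. Moreover $\E R_w^2\le e^{d\kappa^2}\E e^{\kappa|\chi|}\le e^{d\kappa^2+1/8}\le2$. By Cauchy--Schwarz and \eqref{eq:bad}, $\int_{\cG^c}p_w\le\sqrt{6\delta}$. Consequently
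\[
|G(w)|\le\KL(p\|q)+3A\sqrt\delta,\qquad w\in[0,\kappa/2].
\]
Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $J=\lceil\log(1/\delta)\rceil$. Its coefficients are real. By Cauchy's estimates, $|G-P|\le5A2^{-J}\le5A\sqrt\delta$ on $[0,\kappa/2]$. Markov's inequality for polynomials now yields
\begin{equation}\label{eq:markov}
|G'(0)|=|P'(0)|\le\frac{4J^2}{\kappa}\big(\KL(p\|q)+8A\sqrt\delta\big).
\end{equation}

\medskip\noindent{\bf Step 4. Identifying the derivative.} We have $G'(0)=\int_\cG p\,\xi$, where
\[
\xi=\tfrac12\big\{(Y+1)\,\E_\mu[\chi\mid\bz]-\E_\nu[\chi\mid\bz]\big\}.
\]
Direct differentiation gives $\Delta p=p\,\E_\mu[\chi\mid\bz]$ and $\Delta q=q\,\E_\nu[\chi\mid\bz]$. The functions $Y$ and $\nabla Y$ are bounded and $p,q$ have Gaussian tails, so we may integrate by parts:
\[
\int p\,\xi=\frac12\int\big\{(Y+1)\Delta p-e^Y\Delta q\big\}=-\frac12\int\langle\nabla Y,\nabla p-e^Y\nabla q\rangle=-\frac12\Fi(p\|q).
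\]
It remains to bound the integral over $\cG^c$. By Jensen's inequality, $|\E_\mu[\chi\mid\bz]|\le\lambda^{-1}\log T_\mu$, and likewise for $\nu$. The function $(1+\log x)^2$ is concave on $[1,\infty)$, while $\E_pT_\mu\le e^u$ and $\E_pT_\nu\le e^{A+u}$. Hence
\[
\|\xi\|_{L^2(p)}\le\frac{(A+1)(1+u)+(1+A+u)}{2\lambda}\le\frac A\kappa .
\]
With \eqref{eq:bad}, this gives $\frac12\Fi(p\|q)\le|G'(0)|+A\sqrt{3\delta}/\kappa$. The claim follows from \eqref{eq:markov}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:int} and \ref{thm:main} and Proposition~\ref{prop:single}}\label{app:upper}

For the two theorems we work on the event $\Bh(\mu_\star,\mu_{\widehat\psi})\le2\rho$ of Proposition~\ref{prop:mle}. The remaining arguments are deterministic, so they apply to all $t$ at once. Set
\[
A=4LdK,\qquad\delta=e^{-2\Lambda},\qquad u=\tau+3\tau\mone(16K^4\rho+2\Lambda).
\]
Then $|\log(\mu_\star/\mu_{\widehat\psi})|\le4Ld\log K\le A$. Also $A\sqrt\delta=1/(2n)\le\rho$ and $\log(1/\delta)\le u\le C\Gamma$.

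Let $p,q$ be the densities under $\mu_\star,\mu_{\widehat\psi}$ of either $\bx$ or $\sqrt t\,\bx+\bg$. Data processing gives $\Bh(p,q)\le2\rho$. By Proposition~\ref{prop:tail} and Lemma~\ref{lem:KL},
\begin{equation}\label{eq:KLbound}
\P_p(\log(p/q)>u)\le\delta,\qquad\KL(p\|q)\le21u\rho .
\end{equation}
Finally, Lemma~\ref{lem:approx} and the bound $\|\cdot\|_2^2\le S\|\cdot\|_1$ for differences of denoisers give
\begin{equation}\label{eq:triangle}
\Dist_t^2(\widehat\bbm_t)\le2\,\Dist_t^2(\bbm_{\widehat\psi,t})+e^{-t/8}/(8nd).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Average Lemma~\ref{lem:identity} over $\bx\sim\mu_\star$, once for $\psi$ and once for $\psi_\star$, and subtract. Since $\bbm_{\star,t}$ is a conditional expectation, we get
\begin{equation}\label{eq:KLint}
d\int_0^\infty\Dist_t^2(\bbm_{\psi,t})\,\de t=2\,\KL(\mu_\star\|\mu_\psi),
\end{equation}
where $\KL$ is taken between the image marginals. Now use \eqref{eq:KLbound} and \eqref{eq:triangle}.
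\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p,q$ to be the densities of $\sqrt t\,\bx+\bg=\bz_t/\sqrt t$. By Tweedie's formula,
\[
\Fi(p\|q)=td\,\Dist_t^2(\bbm_{\widehat\psi,t}),\qquad\|\nabla\log(p/q)\|_2^2\le tdS^2 .
\]
The last term of \eqref{eq:triangle} is at most $\rho/(td)$. So it suffices to prove
\[
\Fi(p\|q)\le C\sqrt d\,\Lambda^2\Gamma^2\rho\qquad\text{and}\qquad\Fi(p\|q)\le C(tdS^2+\sqrt d\,\Lambda^3)\rho .
\]
The first bound follows from Proposition~\ref{prop:heat}, from \eqref{eq:KLbound}, and from $\sqrt{du}+u\le2u\sqrt d$.

For the second, let $\bar p=(p+q)/2$, which is also a Gaussian mixture. Since $p,q\le2\bar p$, Proposition~\ref{prop:heat} applies to $(p,\bar p)$ and to $(q,\bar p)$ with $2\Lambda$ in place of $u$. Bounding $\KL$ by the chi-square divergence gives
\[
\KL(p\|\bar p)+\KL(q\|\bar p)\le\int\frac{(p-q)^2}{p+q}\le2\int(\sqrt p-\sqrt q)^2\le8\rho .
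\]
Writing $\log(p/q)=\log(p/\bar p)-\log(q/\bar p)$, we deduce that
\[
\int_{\{p\le4q\}}p\,\|\nabla\log(p/q)\|_2^2\le2\,\Fi(p\|\bar p)+8\,\Fi(q\|\bar p)\le C\sqrt d\,\Lambda^3\rho .
\]
On $\{p>4q\}$ we have $p\le4(\sqrt p-\sqrt q)^2$. This set has $p$-probability at most $16\rho$, and it contributes at most $16tdS^2\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
For $\psi'$ in the grid $\Psi'$ of Appendix~\ref{app:mle}, let
\[
X_{\psi'}=d^{-1}\big(\|\bx-\bbm_{\psi',1}(\bz)\|_2^2-\|\bx-\bbm_{\star,1}(\bz)\|_2^2\big),
\]
and let $\bar X_{\psi'}$ be its sample mean. Then $|X_{\psi'}|\le S^2$, $\E X_{\psi'}=\Dist_1^2(\bbm_{\psi',1})$ and $\E X_{\psi'}^2\le4S^2\E X_{\psi'}$. By Bernstein's inequality and a union bound, with probability at least $1-\eta$, we have $\E X_{\psi'}\le2\bar X_{\psi'}+CS^2\rho$ for all $\psi'\in\Psi'$.

Let $\psi'$ be the neighbor of $\widetilde\psi$. By \eqref{eq:grid}, their posteriors are within a factor $e^{\pm2/n}$. Together with Lemma~\ref{lem:approx}, this shows that $\bbm_{\psi',1}$ is uniformly within $CS/n$ of $\bbm^{\widetilde\psi}_{\NN,1}$ in each coordinate. The same is true of $\bbm_{\star,1}$ and $\bbm^{\psi_\star}_{\NN,1}$. The optimality of $\widetilde\psi$ therefore gives $\bar X_{\psi'}\le CS^2/n$, and the claim follows from the triangle inequality.
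\end{proof}

\section{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Take $m_0=11520^2$. We use induction on $L$ and write $\cE=\E\|\nabla f\|_2^2$.

\medskip\noindent{\bf Step 1. Height zero.} Here $x$ is uniform on $[S]$ and $z=x+g$. Let $\phi$ be the standard normal density. Guessing $\sigma(x)$ by the sign of the symbol nearest to $z$ fails with probability at most $\P(g>1/2)+\P(g>7/2)<0.31$. Hence $\E|f|\ge0.38$ and $\E f^2\ge1/8$.

At the midpoint of a block of four symbols, the Gaussian weights of that block sum to more than $2\phi(1/2)>0.7$. All other weights sum to at most $2\sum_{k\ge2}\phi(k+1/2)<0.04$. So $f$ changes by at least $1$ between consecutive midpoints, and $\int(f')^2\ge1/4$ on each of these intervals of length $4$. There are $S/4-1\ge S/8$ such intervals, and on them the density of $z$ is at least $\phi(1/2)/S$. Thus $\cE\ge\phi(1/2)/32\ge1/100$.

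\medskip\noindent{\bf Step 2. Adding a layer.} Suppose a balanced model is given, with noisy density $p$ and $\E f^2\ge1/8$. Note that $|f|\le1$ and $\E f=0$. Attach $m$ copies of it to a new root, using the potentials
\[
\psi_j(a,b)=1+\theta\,c_j(a)\,\sigma(b),\qquad j\in[m].
\]
The number $\theta\in[1/6,1/3]$ and the codewords $c(a)\in\{\pm1\}^m$ will be chosen below. The new model is balanced. Given the root state $a$, the noisy images $\bz_1,\dots,\bz_m$ of the copies are independent, with densities $p(\bz_j)(1+\theta c_j(a)f(\bz_j))$. For $w\in[-1/3,1/3]^m$, define
\[
U(w)=\frac1S\sum_a\prod_j(1+c_j(a)w_j),\qquad V(w)=\frac1S\sum_a\sigma(a)\prod_j(1+c_j(a)w_j),\qquad Q=\frac{V^2}U .
\]
From now on, $\E$ refers to i.i.d.\ $\bz_j\sim p$. Put $f_j=f(\bz_j)$ and $\bff=(f_j)_{j\le m}$. The new noisy density is $U(\theta\bff)\prod_jp(\bz_j)$, and the new posterior mean of the sign of the root is $(V/U)(\theta\bff)$. Its second moment and its mean squared gradient are therefore
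\[
\Phi(\theta)=\E\,Q(\theta\bff)\in[0,1],\qquad
\cE_{\rm new}=\theta^2\sum_j\E\Big[\big(U\,(\partial_j(V/U))^2\big)(\theta\bff)\ \|\nabla f(\bz_j)\|_2^2\Big].
\]

\medskip\noindent{\bf Step 3. A steep $\Phi$ amplifies the gradient.} Since $U$ and $V$ are affine in $w_j$,
\[
\partial_j^2Q=2U\,(\partial_j(V/U))^2=2\,(U\partial_jV-V\partial_jU)^2/U^3,
\]
and the numerator does not depend on $w_j$. The function $U$ is a nonnegative combination of $1+w_j$ and $1-w_j$, so it varies by a factor of at most $2$ over $|w_j|\le1/3$. Let $H_j$ be the minimum of $\partial_j^2Q$ over this range, with the other coordinates fixed at $\theta f_i$. Then $H_j\le\partial_j^2Q\le8H_j$ on the range, and $H_j$ is independent of $\bz_j$. It follows that $\cE_{\rm new}\ge\frac12\theta^2\cE\sum_j\E H_j$. On the other hand, $\E f_j=0$ and $f_j^2\le1$ give
\[
\Phi'(\theta)=\sum_j\E\Big[f_j\Big(\partial_jQ(\theta\bff)-\partial_jQ(\theta\bff)\big|_{f_j=0}\Big)\Big]\le8\theta\sum_j\E H_j .
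\]
Combining the two bounds with $\theta\ge1/6$, we obtain
\begin{equation}\label{eq:amplify}
\cE_{\rm new}\ge\Phi'(\theta)\,\cE/96 .
\end{equation}

\medskip\noindent{\bf Step 4. A random code has a sharp threshold.} For an independent uniform sign $s$, let
\[
I(\theta)=\E[(1+\theta sf)\log(1+\theta sf)].
\]
On $[1/6,1/3]$ we have $0<I(\theta)\le\theta^2$ and $I'(\theta)=\E[f\,{\rm artanh}(\theta f)]\ge\theta\,\E f^2\ge1/48$. Let $N$ be the smallest power of two exceeding $e^{mI(1/4)}$, so that $2\le N\le2e^{m/16}\le S$. Put $\theta_\pm=1/4\pm960/\sqrt m\in[1/6,1/3]$. Then
\begin{equation}\label{eq:gap}
mI(\theta_-)\le\log N-20\sqrt m,\qquad mI(\theta_+)\ge\log(N/2)+20\sqrt m .
\end{equation}
Split $[S]$ into $N$ groups of equal size, on each of which $\sigma$ is constant. Let $\sigma_k$ be the sign of group $k$, with $\sigma_1=1$; note that $\sum_k\sigma_k=0$. Give all symbols of group $k$ the same codeword $c^k$, where $c^1,\dots,c^N$ are independent and uniform. In this step, $\E$ and $\P$ also average over the codewords.

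With $Z_k=\prod_j(1+\theta c^k_jf_j)$, we have $U=N^{-1}\sum_kZ_k$ and $V=N^{-1}\sum_k\sigma_kZ_k$ at $w=\theta\bff$. Given $\bff$, the $Z_k$ are i.i.d.\ with mean $1$. Let $\widetilde\P$ have density $Z_1$ with respect to $\P$. Under $\widetilde\P$, $\log Z_1$ is a sum of $m$ i.i.d.\ terms with mean $I(\theta)$ and absolute value at most $1/2$. By \eqref{eq:gap}, each event below requires a deviation of at least $10\sqrt m$, so Chebyshev's inequality gives
\[
\widetilde\P(Z_1>10^{-4}N)\le\tfrac1{400}\ \text{ at }\theta_-,\qquad\widetilde\P(Z_1\le100N)\le\tfrac1{400}\ \text{ at }\theta_+ .
\]

At $\theta_-$, split each $Z_k$ according to whether it exceeds $10^{-4}N$. Given $\bff$, the truncated part of $V$ has mean zero and variance at most $10^{-4}$. The remaining part has expected absolute value at most $1/400$. Since $Q\le|V|$,
\[
\E\,\Phi(\theta_-)\le\tfrac1{100}+\tfrac1{400}.
\]

At $\theta_+$, let $U_\pm=N^{-1}\sum_{k:\sigma_k=\pm1}Z_k$. Then $\E U=1$ and $U-Q=4U_+U_-/U$. Also $U\ge Z_1/N$ and $\widetilde\E U_-=1/2$. By symmetry among the groups of positive sign,
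\[
1-\E\,\Phi(\theta_+)=2\,\widetilde\E[U_-/U]\le2\,\widetilde\P(Z_1\le100N)+\tfrac2{100}\,\widetilde\E U_-\le\tfrac1{200}+\tfrac1{100}.
\]
The two bounds sum to less than $1/8$. Hence some choice of codewords has both $\Phi(\theta_-)\le1/8$ and $\Phi(\theta_+)\ge7/8$.

\medskip\noindent{\bf Step 5. Tuning $\theta$.} Fix these codewords, and let $\theta_1$ be the largest point of $[\theta_-,\theta_+]$ at which $\Phi\le1/8$. The mean value theorem gives $\theta\in(\theta_1,\theta_+)$ with
\[
\Phi(\theta)>\frac18,\qquad\Phi'(\theta)\ge\frac{3/4}{\theta_+-\theta_-}=\frac{\sqrt m}{2560}.
\]
By \eqref{eq:amplify}, this completes the induction with $c_0=1/(96\cdot2560)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu_0$ be the model of Proposition~\ref{prop:critical}, and put $\eps=1/(4\sqrt n)$. Obtain $\mu_1$ by multiplying $\psi^{(1)}_1(a,b)$ by $1+\eps\sigma(a)$. All potentials stay in $[1/2,5/3]$, so both models satisfy Assumption~\ref{ass:bdd} with $K=2$.

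For a complete sample, including hidden states and noise, the likelihood ratio of the two models is $1+\eps\sigma(x_\rt)$. Their chi-square divergence is $\eps^2$. By Pinsker's inequality, the laws of $n$ samples are within $\sqrt{n\eps^2/2}<1/4$ in total variation.

Write $\bbm_{k,t}$ and $\Dist^2_{k,t}$ for the Bayes denoiser and the error under $\mu_k$. Since $\mu_1\ge\frac34\mu_0$, every function $\bbm$ satisfies
\begin{equation}\label{eq:twopoint}
\Dist_{0,t}^2(\bbm)+\Dist_{1,t}^2(\bbm)\ge\frac3{8d}\,\E_{\mu_0}\|\bbm_{1,t}(\bz_t)-\bbm_{0,t}(\bz_t)\|_2^2 .
\end{equation}
At $t=1$, the two noisy densities are $p$ and $p\cdot(1+\eps f)$. Tweedie's formula gives
\[
\bbm_{1,1}-\bbm_{0,1}=\frac{\eps\nabla f}{1+\eps f}.
\]
By Proposition~\ref{prop:critical} and $d=m^L$, the right side of \eqref{eq:twopoint} at $t=1$ is at least
\[
\frac3{8d}\cdot\frac{16}{25}\,\eps^2\cdot\frac{c_0^L\sqrt d}{100}=\frac{3\,c_0^L}{20000\,n\sqrt d}.
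\]
By \eqref{eq:KLint} and data processing, its integral over $t$ is at least
\[
\frac3{4d}\,\E_{\mu_0}[-\log(1+\eps f)]\ge\frac{\eps^2\,\E f^2}{4d}\ge\frac1{512\,nd}.
\]
Here we used $\E f=0$ and $-\log(1+x)\ge-x+x^2/3$ for $|x|\le1/4$.

In each case, the errors of the estimator under the two models sum to at least the displayed quantity, whatever the data. So one of the two errors is always at least half of it. By the total variation bound, the probabilities of these two events, each under its own model, sum to at least $3/4$. One of them is therefore at least $3/8$. The theorem follows with $c=3c_0/40000$.
\end{proof}

\end{document}
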